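# ESSENTIAL ORDERS OF p-STRONGLY MONOTONE OPERATORS AND APPLICATIONS TO OPTIMAL GLOBAL ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational–hemivariational inequality on a Hilbert space $V$ whose operator is strongly monotone of order $p$. Under a smallness condition, its regularized gap function is known to give a global error bound with exponent $1/p$ and a constant independent of the constraint set and the load. We ask for which $p$ the exponent in such a uniform bound can be optimal for all positions of the solution in some open set. For $C^{1,\alpha}$ operators and $2\le\dim V<\infty$, this can happen exactly when $p=2$ or $2+2\alpha\le p\le 3+1/\alpha$. In infinite dimensions the lower endpoint becomes $2+\alpha$, and it is attained if and only if $\alpha<1$. For $C^3$ operators only $p=2$ and $p=4$ occur. For every $C^2$ operator, the bound holds with exponent $1/\min\{p,4\}$ whenever the solution lies in a dense open set depending only on the operator.

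**Keywords:** strong monotonicity of order $p$, regularized gap function, global error bound, variational–hemivariational inequality, variational principle.

**AMS Subject Classification:** 47H05; 47J20; 49J40; 49J53

## 1. Introduction

An error bound converts the value of a merit function into an estimate of the distance to the solution, and its exponent determines how much accuracy is lost in the conversion. For strongly monotone variational inequalities, the regularized gap function of Fukushima [4] gives the exponent $1/2$; see Yamashita and Fukushima [14]. Hung et al. [6] and Tam and Chen [12] obtained bounds of this kind for variational–hemivariational inequalities.

Han and Nashed [5] studied such inequalities under strong monotonicity of a general order $p$. In this setting, Tam, Cuong, Hien and Hieu [13] proved a global error bound with exponent $1/p$, whose constant depends neither on the constraint set nor on the load. Their model operator is $3\|u\|^{p-2}u$ plus a constant vector. It is strongly monotone of order $2$ near every point except the origin, so the weaker exponent $1/p$ is needed for only one position of the solution. This suggests the following question.

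*For which $p$ can the exponent $1/p$ be needed for every position of the solution in a nonempty open set?*

We call such orders *essential*. For gradients of convex functions only $p=2$ is essential, because points of quadratic growth are dense. This is classical; see Fabian [3] for the dual statement, and [2] for related generic properties. For general monotone operators on $\mathbb R^n$, Mignot's differentiability theorem [7], applied to the inverse, gives lower bounds for $\|F(u)-F(\bar u)\|$. However, bounds that are uniform in the constraint set are governed by $\langle F(u)-F(\bar u),u-\bar u\rangle$, which can be much smaller. We know of no earlier result on the question for nonpotential operators.

We answer it for the following smoothness classes in every real Hilbert space of dimension at least two. The essential orders are:

| Class of the operator | $2\le\dim V<\infty$ | $\dim V=\infty$ |
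|---|---|---|
| $C^{1,\alpha}$, $0<\alpha<1$ | $\{2\}\cup[2+2\alpha,\,3+1/\alpha]$ | $\{2\}\cup[2+\alpha,\,3+1/\alpha]$ |
| $C^{1,1}$ | $\{2,4\}$ | $\{2\}\cup(3,4]$ |
| $C^3$ or $C^\infty$ | $\{2,4\}$ | $\{2,4\}$ |

In particular, smoothness gives an exponent independent of $p$ on a dense set of solution positions.

Section 2 fixes the problem and the definitions. Section 3 excludes all orders outside the table, and Section 4 constructs operators for all orders inside it. Section 5 derives the global error bounds, and Section 6 concludes.

## 2. Preliminaries

Throughout, $V$ is a real Hilbert space with $\dim V\ge2$, identified with its dual, and $B(u,r)$ is an open ball. For $0<\alpha\le1$, an operator $F\colon V\to V$ is of class $C^{1,\alpha}$ if its Fréchet derivative is locally $\alpha$-Hölder in the operator norm. We write

$$Q(u,h)=Q_F(u,h)=\langle F(u+h)-F(u),h\rangle$$

and, for differentiable $F$,

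$$R(u,h)=F(u+h)-F(u)-DF(u)h,\qquad S_u(h)=\langle DF(u)h,h\rangle .$$

The operator is monotone if $Q\ge0$, and then $S_u\ge0$. The form $S_u$ is *coercive* on a subspace $W$ if $S_u(h)\ge c\|h\|^2$ on $W$ for some $c>0$.

We use the setting of [13]. Let $\Phi\colon V\to V_G$ and $\Psi_i\colon V\to V_{H_i}$, $1\le i\le k$, be compact linear operators into Banach spaces. Let $C\subset V$ and $C_G\subset V_G$ be nonempty closed convex sets with $\Phi(C)\subset C_G$. Given $\varphi\in V$, weights $a_i>0$, a function $G\colon C_G\times C_G\to\mathbb R$ and locally Lipschitz functions $H_i\colon V_{H_i}\to\mathbb R$, put

$$E(u,v)=\langle F(u)-\varphi,v-u\rangle+G(\Phi u,\Phi v)-G(\Phi u,\Phi u)+\sum_{i=1}^k a_iH_i^0(\Psi_iu;\Psi_iv-\Psi_iu),$$

where $H_i^0$ is Clarke's directional derivative.

**Problem 2.1.** *Find $u^*\in C$ such that $E(u^*,v)\ge0$ for all $v\in C$.*

The hypotheses, for some $p>1$, are as follows.

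$\mathbf A(F)$: $F$ is continuous, and $Q(u,h)\ge m_F\|h\|^p$ for some $m_F>0$ and all $u,h\in V$.

$\mathbf A(G)$: each $G(u,\cdot)$ is convex and continuous, and, for some $m_G>0$,
$$G(u_1,v_2)-G(u_1,v_1)+G(u_2,v_1)-G(u_2,v_2)\le m_G\|u_1-u_2\|^{p-1}\|v_1-v_2\|.$$

$\mathbf A(H)$: the Clarke subdifferential of $H_i$ grows at most linearly, and, for some $m_{H_i}\ge0$,
$$H_i^0(v_1;v_2-v_1)+H_i^0(v_2;v_1-v_2)\le m_{H_i}\|v_1-v_2\|^p.$$

$\mathbf A(const.)$: $\theta:=m_G\|\Phi\|^p+\sum_i a_im_{H_i}\|\Psi_i\|^p<m_F$.

Subdividing a segment into $n$ equal parts turns $\mathbf A(F)$ into $Q(u,h)\ge n^{2-p}m_F\|h\|^p$. Hence $p\ge2$. For $\kappa>0$, the regularized gap function of [13] is

$$\mathcal D_\kappa(u)=\sup_{v\in C}\Big(-E(u,v)-\frac\kappa p\|u-v\|^p\Big),\qquad u\in C.$$

**Definition 2.1.**

**(a)** $F$ *has order $q>0$ at $\bar u$* if $Q(\bar u,h)\ge c\|h\|^q$ for some $c>0$ and all sufficiently small $h$.

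**(b)** The order $p$ is *essential* for $F$ if $\mathbf A(F)$ holds and there is a nonempty open set at no point of which $F$ has an order $q<p$.

**(c)** For a smoothness class $\mathcal C$, the set of orders that are essential for some $F\colon V\to V$ of class $\mathcal C$ is denoted by $\mathcal P(\mathcal C,V)$.

Proposition 5.1 identifies (a) with an error bound of exponent $1/q$. Rotating the model operator of [13] already gives an essential order greater than $2$.

**Example 2.1.** Let $V=\mathbb C\cong\mathbb R^2$ and $F(u)=e^{i\pi/3}|u|^2u$. Then $S_u(h)=2\big(\operatorname{Re}(e^{i\pi/6}u\bar h)\big)^2$. Integration along a segment gives

$$Q(u,h)=2\Big(\operatorname{Re}\big(e^{i\pi/6}(u+\tfrac h2)\bar h\big)\Big)^2+\tfrac18|h|^4 .$$

Thus $\mathbf A(F)$ holds with $p=4$. On the other hand, $Q(u,h)=\frac12|h|^4$ whenever $\operatorname{Re}(e^{i\pi/6}u\bar h)=0$, so no smaller order holds at any point. The angle $\pi/3$ is the limiting one in the sector inequality used for the complex Ginzburg–Landau equation [9].

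We shall use the following case of Stegall's variational principle [11].

**Lemma 2.1.** *Let $\psi$ be a real function that is lower semicontinuous and bounded below on a closed ball of a Hilbert space. There are vectors $\xi$ of arbitrarily small norm such that $\psi+\langle\xi,\cdot\rangle$ attains its minimum on that ball.*

## 3. Restrictions on essential orders

A general monotone operator has no potential to minimize. We apply the classical device of touching by a paraboloid to $Q(u_0,\cdot)$ instead.

**Lemma 3.1.** *Let $F$ be of class $C^1$ and bounded on $\overline B(u_0,r)$. Let $W\subset V$ be a closed subspace, $w_0\in V$ and $\Lambda,c\ge0$. Suppose that*

$$\psi(h)=\langle R(u_0,h),w_0\rangle+\Lambda Q(u_0,h)-c\|h\|^2$$

*has a positive lower bound on $\{h\in W:\|h\|=r\}$. Then there is $h_1\in W$ with $\|h_1\|<r$ such that, for all sufficiently small $h\in W$,*

$$\langle R(u_0+h_1,h),\,w_0+\Lambda h_1\rangle+\Lambda Q(u_0+h_1,h)\ge c\|h\|^2 .$$

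*Proof.* Since $\psi(0)=0$, Lemma 2.1 with small $\xi$ gives a minimizer $h_1$ of $\psi+\langle\xi,\cdot\rangle$ in the interior of the ball of radius $r$ in $W$. Therefore

$$\psi(h_1+h)-\psi(h_1)-D\psi(h_1)h\ge0$$

for small $h\in W$. Put $u_1=u_0+h_1$. The first-order Taylor remainders at $h_1$ of $R(u_0,\cdot)$, $Q(u_0,\cdot)$ and $\|\cdot\|^2$ are, respectively,

$$R(u_1,h),\qquad \langle R(u_1,h),h_1\rangle+Q(u_1,h),\qquad \|h\|^2 .$$

Substitution gives the assertion. □

The next lemma says that $F$ is almost affine on a segment where $Q$ is small. It combines the transportation formula of Burachik, Sagastizábal and Svaiter [1] with a standard estimate for Lipschitz operators; compare [8].

**Lemma 3.2.** *Let $F$ be monotone and $L$-Lipschitz on $B(\bar u,2r)$, with $L>0$. If $u,u+h\in B(\bar u,r)$ and $0<t<1$, then $d=(1-t)F(u)+tF(u+h)-F(u+th)$ satisfies*

$$\|d\|^2\le4Lt(1-t)\,Q(u,h).$$

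*Proof.* Put $y=u+th$ and $v=y+d/(2L)$. Since $\|d\|\le2t(1-t)L\|h\|\le Lr$, we have $v\in B(\bar u,2r)$. By monotonicity,

$$\begin{aligned}0&\le(1-t)\langle F(v)-F(u),v-u\rangle+t\langle F(v)-F(u+h),v-u-h\rangle\\&=\langle F(v)-F(y)-d,v-y\rangle+t(1-t)Q(u,h)\\&\le-\frac{\|d\|^2}{4L}+t(1-t)Q(u,h).\qquad\square\end{aligned}$$

**Theorem 3.1.** *Assume $\mathbf A(F)$.*

**(i)** *If $F$ is of class $C^{1,\alpha}$, it has order $3+1/\alpha$ at every point of a dense subset of $V$.*

**(ii)** *If $F$ is of class $C^2$, the open set $\Omega$ of points having a neighbourhood on which $F$ is strongly monotone of order $4$ is dense in $V$.*

*Proof.* Fix $u_0\in V$ and an arbitrarily small $r\in(0,1)$. Apply Lemma 3.1 with $W=V$, $w_0=0$, $\Lambda=1$ and $c=m_Fr^{p-2}/2$. It gives $\bar u\in B(u_0,r)$ such that

$$\|R(\bar u,h)\|+Q(\bar u,h)\ge c\|h\|^2\quad\text{for small }h. \tag{1}$$

Let $L$ be a Lipschitz constant of $F$ near $\bar u$.

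(i) Choose $M\ge c$ with $\|R(\bar u,h)\|\le M\|h\|^{1+\alpha}$ for small $h$. Fix a small $h$ with $0<\|h\|\le1$. If $Q(\bar u,h)\ge c\|h\|^2/2$, the required estimate holds. Otherwise, (1) gives $\|R(\bar u,h)\|\ge c\|h\|^2/2$. Take

$$t=\Big(\frac{c\|h\|^{1-\alpha}}{4M}\Big)^{1/\alpha}\in(0,1).$$

For $u=\bar u$, the vector in Lemma 3.2 is $d=tR(\bar u,h)-R(\bar u,th)$. Hence

$$\|d\|\ge\tfrac12ct\|h\|^2-Mt^{1+\alpha}\|h\|^{1+\alpha}=\tfrac14ct\|h\|^2 .$$

That lemma now gives

$$Q(\bar u,h)\ge\frac{c^2}{64L}\,t\|h\|^4=\frac{c^2}{64L}\Big(\frac c{4M}\Big)^{1/\alpha}\|h\|^{3+1/\alpha}.$$

(ii) Replace $h$ by $th$ in (1), divide by $t^2$ and let $t\to0$. We obtain

$$\tfrac12\|D^2F(\bar u)(h,h)\|+S_{\bar u}(h)\ge c\|h\|^2\quad\text{for all }h\in V. \tag{2}$$

Define $d$ as in Lemma 3.2 with $t=1/2$. As $(u,h)\to(\bar u,0)$,

$$d=\tfrac18D^2F(\bar u)(h,h)+o(\|h\|^2),\qquad Q(u,h)=S_{\bar u}(h)+o(\|h\|^2).$$

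Consequently, for $u$ and $u+h$ near $\bar u$,

$$\tfrac c2\|h\|^2\le4\|d\|+Q(u,h)\le4\sqrt{LQ(u,h)}+Q(u,h).$$

Thus $Q(u,h)\ge\min\{c\|h\|^2/4,\ c^2\|h\|^4/(256L)\}$, and $\bar u\in\Omega$. □

**Remark 3.1.** If $V=\mathbb R^n$ and $F$ is real analytic, then $\Omega$ has full measure. Indeed, let $\Sigma$ consist of the points $u$ for which some unit vector $e$ satisfies $S_u(e)=0$ and $D^2F(u)(e,e)=0$. Its complement is the set where (2) holds for some $c>0$, which is dense and contained in $\Omega$. By the Tarski–Seidenberg theorem, membership in $\Sigma$ is determined by the signs of finitely many analytic functions, and we may discard those vanishing identically. Since $\Sigma$ has empty interior, it lies in the union of the zero sets of the others.

We next exclude orders close to $2$.

**Lemma 3.3.** *Let $F$ be of class $C^{1,\alpha}$ and satisfy $\mathbf A(F)$ with $p<2+2\alpha$. Let $U\subset V$ be open. If some $S_u$, $u\in U$, is coercive on a closed subspace of finite codimension, then some $S_v$, $v\in U$, is coercive on $V$.*

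*Proof.* Among all pairs $(u,W)$ with $u\in U$ and $S_u$ coercive on the closed subspace $W$, choose one of least codimension. Suppose that $W\ne V$, and take a unit vector $e\perp W$. Let $P$ be the orthogonal projection onto $W$, and let $A_v$ be the symmetric part of $DF(v)$. For $v\in U$ near $u$, the form $S_v$ is coercive on $W$. Hence

$$e(v)=e-(PA_v|_W)^{-1}PA_ve$$

is well defined, and $\|e(v)-e(u)\|=O(\|v-u\|^\alpha)$. Since $PA_ve(v)=0$,

$$S_v(w+se(v))=S_v(w)+s^2S_v(e(v))\qquad(w\in W,\ s\in\mathbb R).$$

If $S_v(e(v))>0$, then $S_v$ is coercive on $W\oplus\mathbb Re$, contrary to minimality. So $S_v(e(v))=0$. As $e(u)-e(v)\in W$, we get

$$S_v(e(u))=S_v(e(u)-e(v))=O(\|v-u\|^{2\alpha}).$$

Therefore

$$Q(u,te(u))=t\int_0^tS_{u+se(u)}(e(u))\,ds=O(t^{2+2\alpha})\qquad(t\to0^+),$$

which contradicts $\mathbf A(F)$. □

**Theorem 3.2.** *Assume $\mathbf A(F)$ and one of the following conditions:*

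**(a)** *$F$ is of class $C^{1,\alpha}$ and $p<2+\alpha$;*

**(b)** *$F$ is of class $C^{1,\alpha}$, $\dim V<\infty$ and $p<2+2\alpha$;*

**(c)** *$F$ is of class $C^{1,1}$ and $p=3$;*

**(d)** *$F$ is of class $C^3$ and $p<4$.*

*Then $F$ is strongly monotone of order $2$ near every point of a dense open set.*

*Proof.* By continuity of $DF$, it suffices to show that $S_u$ is coercive on $V$ for a dense set of points $u$.

(a) Fix $u$. For small $t>0$, uniformly in unit vectors $e$,

$$m_Ft^p\le Q(u,te)\le t^2S_u(e)+Mt^{2+\alpha}.$$

One sufficiently small value of $t$ gives coercivity.

(b) Apply Lemma 3.3 to an arbitrary nonempty open set, starting from the zero subspace.

(c) Let $U$ be any open ball on which $F$ is bounded and $DF$ is Lipschitz, say with constant $M$. We construct $u_j\in U$, $w_j\in V$, $\Lambda_j\ge0$ and closed subspaces $W_j$ of finite codimension such that $\|w_j\|^2\le9j/m_F^2$ and

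$$\langle R(u_j,h),w_j\rangle+\Lambda_jQ(u_j,h)\ge j\|h\|^2\quad\text{for small }h\in W_j. \tag{3}$$

Start with any $u_0\in U$, and with $w_0=0$, $\Lambda_0=0$, $W_0=V$.

Given step $j$, choose $r>0$ so small that (3) holds for $\|h\|\le r$, $\overline B(u_j,r)\subset U$ and $\Lambda_jr\le1/m_F$. Set

$$W_{j+1}=W_j\cap w_j^\perp,\qquad\Lambda_{j+1}=\Lambda_j+\frac2{m_Fr}.$$

For $h\in W_{j+1}$ with $\|h\|=r$, inequality (3) and $\mathbf A(F)$ give

$$\langle R(u_j,h),w_j\rangle+\Lambda_{j+1}Q(u_j,h)\ge(j+2)r^2.$$

Apply Lemma 3.1 with $c=j+1$. It gives $h_1\in W_{j+1}$ with $\|h_1\|<r$ such that (3) holds at step $j+1$ for

$$u_{j+1}=u_j+h_1,\qquad w_{j+1}=w_j+\Lambda_{j+1}h_1.$$

Since $h_1\perp w_j$ and $\Lambda_{j+1}\|h_1\|\le3/m_F$, the bound on $\|w_{j+1}\|^2$ follows. This completes the induction.

We have $\|R(u_j,h)\|\le M\|h\|^2/2$ for small $h$. Scaling $h$ to zero in (3) therefore yields

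$$\Lambda_jS_{u_j}(h)\ge\Big(j-\frac{3M\sqrt j}{2m_F}\Big)\|h\|^2\qquad(h\in W_j).$$

For large $j$, the form $S_{u_j}$ is coercive on $W_j$, and Lemma 3.3 applies with $\alpha=1$.

(d) Argue as in (a), using the symmetric Taylor estimate

$$m_F(2t)^p\le Q(u-te,2te)\le4t^2S_u(e)+Mt^4.\qquad\square$$

## 4. Operators with a prescribed essential order

It suffices to obtain the required estimates on a bounded part of a subspace.

**Lemma 4.1.** *Let $\mathcal C$ be $C^{1,\alpha}$ or $C^\infty$, let $p\ge2$, and let $F_0$ be a monotone operator of class $\mathcal C$ on a closed subspace $V_0\subset V$. Suppose that, for some $c>0$,*

$$Q_{F_0}(u,h)\ge c\|h\|^p\qquad(\|u\|\le4,\ \|h\|\le1), \tag{4}$$

*and that $F_0$ has no order $q<p$ at any point of the open unit ball of $V_0$. Then $p\in\mathcal P(\mathcal C,V)$.*

*Proof.* Let $P$ be the orthogonal projection onto $V_0$. The operator $F_1=F_0\circ P+I-P$ is monotone and satisfies (4) on $V$ with another constant.

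Choose a smooth nondecreasing $\chi$ with $\chi(s)=0$ for $s\le1$ and $\chi(s)=s^{(p-2)/2}$ for $s\ge4$. Put $J(u)=\chi(\|u\|^2)u$ and $F=F_1+J$. Then $\langle DJ(u)h,h\rangle\ge\chi(\|u\|^2)\|h\|^2$.

To verify $\mathbf A(F)$, we may assume by symmetry that $\|u+h\|\le\|u\|$, so $\|h\|\le2\|u\|$. If $\|u\|\le4$, monotonicity gives $Q_F(u,h)\ge8Q_{F_1}(u,h/8)$, and (4) applies. If $\|u\|>4$, then $\|u+th\|\ge\|u\|/2>2$ for $0\le t\le1/4$. Hence

$$Q_F(u,h)\ge Q_J(u,h)\ge\tfrac14(\|h\|/4)^{p-2}\|h\|^2.$$

Finally, $Q_F(u,h)=Q_{F_0}(Pu,h)$ for $\|u\|<1$ and small $h\in V_0$. Thus $p$ is essential for $F$. □

Our first family is planar. For a continuous real function $f$ and an interval $I$, let $f_I$ be the mean of $f$ on $I$, and let $\operatorname{Var}_If$ be the mean of $(f-f_I)^2$.

**Lemma 4.2.** *Let $0<\alpha\le1$ and $\alpha\le\beta\le(1+\alpha)/(2\alpha)$. There is a locally $\alpha$-Hölder function $f\colon\mathbb R\to\mathbb R$ such that:*

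**(i)** *$\operatorname{Var}_If\ge c|I|^{2\beta}$ for some $c>0$ and all intervals with $0<|I|\le1$;*

**(ii)** *for every $x\in\mathbb R$ and $0<\beta'<\beta$, there are arbitrarily short intervals $I$ with endpoint $x$ and $\operatorname{Var}_If\le|I|^{2\beta'}$.*

*Proof.* If $\beta=1$, take $f(x)=x$.

*The case $\beta<1$.* We use a classical Takagi–Knopp function. Choose an even integer $b$ with $b^{1-\beta}\ge3$, and put

$$f(x)=\sum_{j\ge0}b^{-j\beta}\operatorname{dist}(b^jx,\mathbb Z).$$

Its increments over length $t$ are at most $\sum_jb^{-j\beta}\min\{b^jt,1\}=O(t^\beta)$. This gives the Hölder condition and (ii).

If $b^{-n}<|I|\le b^{1-n}$, then $I$ contains two consecutive points of $(2b^n)^{-1}\mathbb Z$. The terms with $j>n$ vanish at both points. Between them, the $n$th term changes by $b^{-n\beta}/2$, and the earlier terms change by at most $b^{-n\beta}/4$ in total. Hence $|f-f_I|\ge c_1|I|^\beta$ at some point of $I$. By the $\beta$-Hölder estimate, half of this bound persists on a subinterval of length $c_2|I|$. The constants $c_1,c_2>0$ do not depend on $I$, so (i) follows.

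*The case $\beta>1$.* Here $\alpha<1$ and $\alpha(2\beta-1)\le1$. Let $X_0$ be the set of increasing bi-Lipschitz functions with $f(x+1)=f(x)+1$ and

$$\tfrac12t^\beta<f(x+t)-f(x)<2t^\alpha\qquad(x\in\mathbb R,\ 0<t\le1). \tag{5}$$

It contains the identity, and its closure $X$ in the uniform metric is complete. Every $f\in X$ is locally $\alpha$-Hölder. It also satisfies (i), because its values on the first and last thirds of $I$ differ by at least $\frac12(|I|/3)^\beta$.

To obtain (ii), we approximate by staircases. Fix $f\in X_0$ and $a,b>0$ such that $at\le f(x+t)-f(x)\le bt$ for $t>0$. For a large integer $N$, put

$$\ell=1/N,\qquad\varepsilon=\ell^{\beta-1}\log N<1,\qquad\tau(s)=\varepsilon s+(1-\varepsilon)\min\{s/\varepsilon^2,1\},$$

and define

$$f_N((j+s)\ell)=f(j\ell)+\tau(s)\big[f((j+1)\ell)-f(j\ell)\big]\qquad(j\in\mathbb Z,\ 0\le s\le1).$$

The slopes of $f_N$ lie in $[a\varepsilon,b/\varepsilon^2]$, and $f_N\to f$ uniformly. Since $f_N=f$ on $\ell\mathbb Z$, the increment $\Delta=f_N(x+t)-f_N(x)$ satisfies

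$$a(t-2\ell)\le\Delta\le b(t+2\ell).$$

Fix $t_0\in(0,1)$ such that $at>t^\beta$ and $bt<t^\alpha$ on $(0,t_0]$. We check (5) for $f_N$ when $N$ is large.

- For $t_0\le t\le1$, it follows from periodicity of the increments, compactness and uniform convergence.
- For $4\ell\le t\le t_0$, it follows from $at/2\le\Delta\le2bt$.
- For $t\le4\ell$, we have $\Delta\ge a\varepsilon t\ge4^{1-\beta}a\,t^\beta\log N$ and
$$\Delta\le6b\min\{\ell,t/\varepsilon^2\}\le6b\,\ell^{1-\alpha}\varepsilon^{-2\alpha}t^\alpha\le6b(\log N)^{-2\alpha}t^\alpha .$$
The last step uses $\alpha(2\beta-1)\le1$.

Thus $f_N\in X_0$ for large $N$.

Every $x$ is an endpoint of an interval $I$ of length $\ell/2$ contained in one cell $[j\ell,(j+1)\ell]$. Comparing $f_N$ with its value at the right end of that cell gives

$$\operatorname{Var}_If_N\le2b^2\ell^2\int_0^1(1-\tau(s))^2\,ds\le4b^2\ell^2\varepsilon^2=4b^2\ell^{2\beta}\log^2N. \tag{6}$$

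Let $U_n$ consist of those $f\in X$ for which some $t\in(0,1/n)$ satisfies

$$\sup_x\min\{\operatorname{Var}_{[x-t,x]}f,\ \operatorname{Var}_{[x,x+t]}f\}<t^{2\beta-1/n}.$$

This set is open, since $f\mapsto\sqrt{\operatorname{Var}_If}$ is $1$-Lipschitz in the uniform metric. It is dense by (6). Baire's theorem gives a function in $\bigcap_nU_n$, and this function satisfies (ii). □

**Proposition 4.1.** *We have $[2+2\alpha,\,3+1/\alpha]\subset\mathcal P(C^{1,\alpha},V)$ and $4\in\mathcal P(C^\infty,V)$.*

*Proof.* Write $p=2+2\beta$ and take $f$ from Lemma 4.2. On $V_0=\mathbb R^2$, define

$$F_0(x,z)=\Big(\int_0^xf(t)^2\,dt,\ \ z+2\int_0^xf(t)\,dt\Big).$$

This operator is of class $C^{1,\alpha}$, and it is polynomial when $\beta=1$. Let $u=(x,z)$ and $h=(s,\zeta)$, and let $I$ be the interval between $x$ and $x+s$. Then

$$Q_{F_0}(u,h)=s^2\operatorname{Var}_If+(\zeta+sf_I)^2, \tag{7}$$

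with value $\zeta^2$ when $s=0$. In particular, $F_0$ is monotone.

Let $K=\max_{[-5,5]}|f|$. For $\|u\|\le4$ and $\|h\|\le1$,

$$\|h\|\le(1+K)|s|+|\zeta+sf_I|.$$

One of the two terms on the right is at least $\|h\|/2$. Hence (7) and Lemma 4.2(i) imply (4).

Given $q<p$, choose $\beta'>0$ with $q<2+2\beta'<p$. Take the intervals in Lemma 4.2(ii) and put $\zeta=-sf_I$. This gives arbitrarily small $h\ne0$ with $Q_{F_0}(u,h)\le\|h\|^{2+2\beta'}$. So $F_0$ has order $q$ at no point, and Lemma 4.1 applies. □

The second family modifies $\|u\|^{p-2}u$ by giving each coordinate its own centre.

**Proposition 4.2.** *Let $\dim V=\infty$, $2+\alpha\le p<4$ and $(\alpha,p)\ne(1,3)$. Then $p\in\mathcal P(C^{1,\alpha},V)$.*

*Proof.* Let $V_0\subset V$ have an orthonormal basis $(e_n)_{n\ge1}$. Choose a sequence $(x_n)$ in the unit ball of $V_0$, dense in that ball, with $x_n\in\operatorname{span}\{e_1,\dots,e_{n-1}\}$. To do so, list a countable dense set of finitely supported vectors and insert zeros where necessary. Define

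$$F_0(u)=\sum_{n\ge1}\|u-x_n\|^{p-2}\langle u,e_n\rangle e_n. \tag{8}$$

*Strong monotonicity.* We use the Gaussian embedding and the integral representation of powers that go back to Schoenberg [10]. The map

$$\gamma(u)=e^{-\|u\|^2/2}\big(u^{\otimes j}/\sqrt{j!}\big)_{j\ge0}$$

from $V_0$ into the Hilbert sum of its tensor powers is smooth, and $\langle\gamma(u),\gamma(v)\rangle=e^{-\|u-v\|^2/2}$. Differentiation gives

$$\begin{aligned}\langle\gamma(u),D\gamma(v)e\rangle&=\langle u-v,e\rangle\,e^{-\|u-v\|^2/2},\\ \langle D\gamma(u)h,D\gamma(v)e\rangle&=\big(\langle h,e\rangle-\langle u-v,h\rangle\langle u-v,e\rangle\big)\,e^{-\|u-v\|^2/2},\end{aligned}$$

and $\|D^2\gamma(u)(h,h)\|^2=3\|h\|^4$.

If $m<n$, then $e_n$ is orthogonal to $e_m$, $x_m$ and $x_n$. Hence, for each $\lambda>0$, the vectors $D\gamma(\lambda x_n)e_n$ are orthonormal. Put

$$T_\lambda(u)=\sum_ne^{-\lambda^2\|u-x_n\|^2/2}\langle u,e_n\rangle e_n=\frac1\lambda\sum_n\langle\gamma(\lambda u),D\gamma(\lambda x_n)e_n\rangle e_n .$$

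By Bessel's inequality, $T_\lambda$ is the map $\lambda^{-1}\gamma(\lambda\,\cdot)$ followed by a linear contraction. Thus $\|DT_\lambda\|\le1$ and $\|D^2T_\lambda\|\le K\lambda$ for an absolute constant $K$. Moreover,

$$\|T_\lambda(u+h)-T_\lambda(u)\|\le\omega(\lambda\|h\|)\|h\|,\qquad\omega(t)=\frac{\sqrt{2-2e^{-t^2/2}}}t<1\quad(t>0).$$

Since $2<p<4$, there is $c_p>0$ such that $r^{p-2}=c_p\int_0^\infty(1-e^{-\lambda^2r^2/2})\lambda^{1-p}\,d\lambda$. Therefore

$$F_0(u)=c_p\int_0^\infty(u-T_\lambda(u))\lambda^{1-p}\,d\lambda. \tag{9}$$

This integral converges absolutely, because $\|u-T_\lambda(u)\|\le\min\{1,\lambda^2(1+\|u\|)^2\}\|u\|$. It follows that

$$Q_{F_0}(u,h)\ge\Big(c_p\int_0^\infty(1-\omega(t))t^{1-p}\,dt\Big)\|h\|^p,$$

and the constant is positive.

*Smoothness.* The part of (9) over $(0,1]$ equals $\sum_n\vartheta(\|u-x_n\|^2)\langle u,e_n\rangle e_n$ for an entire function $\vartheta$. It is smooth, because $u\mapsto(\|u-x_n\|^2)_n$ is a continuous polynomial map into the Banach algebra $\ell_\infty$.

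The remaining part can be differentiated under the integral. Its derivative has modulus of continuity at most a constant times

$$\int_1^\infty\min\{1,\lambda t\}\lambda^{1-p}\,d\lambda.$$

As $t\to0$, this is $O(t^{p-2})$ for $p<3$, $O(t\log(1/t))$ for $p=3$, and $O(t)$ for $p>3$. Under our assumptions, $F_0$ is therefore of class $C^{1,\alpha}$.

*Absence of smaller orders.* Let $\|u\|<1$ and $t>0$. Along a subsequence, $x_n\to u$ and $\langle u,e_n\rangle\to0$. By (8), $Q_{F_0}(u,te_n)\to t^p$ along that subsequence. So $F_0$ has no order $q<p$ at $u$, and Lemma 4.1 applies. □

We can now prove the classification announced in the introduction.

**Theorem 4.1.** *Let $V$ be a real Hilbert space with $\dim V\ge2$, and let $0<\alpha\le1$. Then*

$$\mathcal P(C^{1,\alpha},V)=\begin{cases}\{2\}\cup[2+2\alpha,\ 3+1/\alpha],&\dim V<\infty,\\ \{2\}\cup[2+\alpha,\ 3+1/\alpha],&\dim V=\infty,\ \alpha<1,\\ \{2\}\cup(3,4],&\dim V=\infty,\ \alpha=1.\end{cases}$$

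*Moreover, $\mathcal P(C^3,V)=\mathcal P(C^\infty,V)=\{2,4\}$.*

*Proof.* The identity has essential order $2$, and Propositions 4.1 and 4.2 supply all the other listed values. Orders below $2$ are incompatible with $\mathbf A(F)$. Theorem 3.1 excludes orders above the upper endpoints, and Theorem 3.2 excludes the remaining ones. □

**Remark 4.1.** Taking $\alpha$ small shows that every $p\ge2$ is essential for some $C^1$ operator. Thus the Hölder condition in Theorem 3.1(i) cannot be replaced by continuity of the derivative if one wants an order independent of $p$.

## 5. Applications to global error bounds

In this section $F$ satisfies $\mathbf A(F)$, and all instances of Problem 2.1 satisfy $\mathbf A(G)$, $\mathbf A(H)$ and $\mathbf A(const.)$. The following definition retains the uniformity in the data of [13, Theorem 4.1].

**Definition 5.1.** Let $0<q\le p$. The exponent $1/q$ is *admissible for $F$ at $\bar u$* if, for all $\kappa>0$ and $\theta\in[0,m_F)$, there is $K>0$ such that

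$$\|u-\bar u\|\le K\,\mathcal D_\kappa(u)^{1/q}\qquad\text{for all }u\in C \tag{10}$$

in every instance of Problem 2.1 with operator $F$, constant $\theta$ and solution $\bar u$.

**Proposition 5.1.** *For $0<q\le p$, the exponent $1/q$ is admissible for $F$ at $\bar u$ if and only if $F$ has order $q$ at $\bar u$.*

*Proof.* Let $\bar u$ solve Problem 2.1, let $u\in C$, and put $h=u-\bar u$. As in [13], the hypotheses give

$$E(u,\bar u)\le E(u,\bar u)+E(\bar u,u)\le-Q(\bar u,h)+\theta\|h\|^p.$$

Fix $t\in(0,1]$ with $\kappa t^{p-1}/p\le(m_F-\theta)/2$. The function $E(u,\cdot)$ is convex and vanishes at $u$. Testing the supremum defining $\mathcal D_\kappa(u)$ with $v=u-th$ therefore yields

$$\mathcal D_\kappa(u)\ge t\Big(Q(\bar u,h)-\frac{m_F+\theta}2\|h\|^p\Big)\ge\frac{t(m_F-\theta)}{2m_F}\,Q(\bar u,h). \tag{11}$$

Suppose that $F$ has order $q\le p$ at $\bar u$. By $\mathbf A(F)$, the estimate $Q(\bar u,h)\ge c\|h\|^q$ extends to all $h$ after decreasing $c$. Now (11) gives (10).

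Conversely, fix $h\in V$. Let $G$, $H_i$, $\Phi$ and $\Psi_i$ be zero, let $\varphi=F(\bar u)$, and let $C$ be the segment $[\bar u,\bar u+h]$. Then $\theta=0$, the point $\bar u$ is a solution, and

$$\mathcal D_\kappa(\bar u+h)=\sup_{0\le s\le1}\Big(sQ(\bar u,h)-\frac\kappa ps^p\|h\|^p\Big)\le Q(\bar u,h).$$

Admissibility thus implies $Q(\bar u,h)\ge K^{-q}\|h\|^q$ for every $h$. □

**Theorem 5.1.** *Under the hypotheses of this section, the exponent $1/q$ is admissible for $F$ at every point of a dense set depending only on $F$ in each of the following cases:*

**(i)** *$F$ is of class $C^{1,\alpha}$ and $q=\min\{p,\,3+1/\alpha\}$;*

**(ii)** *$F$ is of class $C^2$ and $q=\min\{p,4\}$;*

**(iii)** *one of the conditions of Theorem 3.2 holds and $q=2$.*

*In (ii) and (iii), the set can be chosen open. In (ii), it can also be chosen of full measure if $V=\mathbb R^n$ and $F$ is real analytic.*

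*Proof.* Combine Proposition 5.1 with Theorems 3.1 and 3.2 and Remark 3.1. □

**Theorem 5.2.** *Let $\mathcal C$ be $C^{1,\alpha}$, $C^3$ or $C^\infty$. The following assertions are equivalent.*

**(i)** *Some operator of class $\mathcal C$ satisfying $\mathbf A(F)$ has $1/p$ as its largest admissible exponent at every point of a nonempty open set.*

**(ii)** *The number $p$ belongs to the corresponding set in Theorem 4.1.*

*Proof.* By Proposition 5.1, assertion (i) says precisely that $p\in\mathcal P(\mathcal C,V)$. □

**Remark 5.1.** (i) Theorem 4.1 of [13] gives the exponent $1/p$ at every solution, for continuous $F$ and $\kappa<p(m_F-\theta)$. Theorem 5.1 uses the same gap function and any $\kappa>0$. For operators of the classes in Theorem 5.2, it improves the exponent on a dense set whenever $p$ lies outside the table. Inside the table, no such improvement holds in general.

(ii) The dense sets consist of positions of the solution. For a fixed constraint set, an open set of loads may produce the same exceptional solution, for instance a vertex of $C$. Also, optimality refers to bounds that are uniform in $C$, and a particular constraint set may allow a better exponent.

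## 6. Conclusions

We determined the essential orders of strong monotonicity for $C^{1,\alpha}$, $C^3$ and $C^\infty$ operators on every real Hilbert space of dimension at least two (Theorem 4.1). The largest is $3+1/\alpha$ for $C^{1,\alpha}$ operators, independently of the dimension, while the gap above $2$ is smaller in infinite dimensions. For smooth operators, the absence of a potential creates exactly one new essential order, namely $4$. These are precisely the orders for which the exponent $1/p$ in the uniform gap function error bound can be optimal throughout an open set. For all other orders it improves on a dense set (Theorems 5.1 and 5.2).
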